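# Two-Class Order in Random Placements of Disjoint Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models with several hidden submatrices draw the support of the signal uniformly from all collections of $m$ pairwise disjoint $k\times k$ blocks of an $n\times n$ matrix, with arbitrary row and column sets. We ask what such a collection looks like. When $k\gg\sqrt n$, a typical pair of blocks shares rows or shares columns, and disjointness forbids both. For growing $m$ and $mk=o(n)$, we prove that these pairwise choices undergo a discontinuous phase transition when the number of planted entries $mk^2$ crosses an explicit constant, approximately $9.39$, times $n^{3/2}$. Below the threshold the choices are quasirandom. Above it the blocks split into two equal classes and the symmetry between rows and columns breaks. Up to transposition, and apart from a small fraction of pairs that we determine, blocks of the same class share columns and blocks of different classes share rows. We also give a non-asymptotic version for $mk\le cn$, a regime with no exceptional pair, and an exponential lower bound on the mixing time of local samplers.

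## 1 Introduction

This paper concerns the distribution of the planted support in multiple submatrix detection. In the finite-template model of Oren-Loberman, Jerbi, Bendory and Huleihel [OJBH26], $m$ templates are planted in an $n\times n$ Gaussian matrix. In its non-consecutive version, they occupy a uniformly random member of $\mathcal K_{k,m,n}$, the family of collections of $m$ pairwise disjoint blocks $S\times T$ with $|S|=|T|=k$. The same disjointness constraint appears in the homogeneous model of Dadon, Huleihel and Bendory [DHB23].

The analysis in [OJBH26] uses this prior through the overlap of two independent draws. We ask instead about the structure of a single draw. Since the blocks cover a vanishing fraction of the matrix, one might expect none. However, when $k\gg\sqrt n$, two independent blocks intersect with probability tending to one. In a disjoint collection each pair must therefore avoid common rows or avoid common columns, and these $\binom m2$ choices interact.

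We show that the interaction creates global order, and we locate its onset exactly. At $mk^2\approx9.39\,n^{3/2}$, when only a fraction of order $n^{-1/2}$ of the entries is covered, the blocks divide into two classes. About $99.5\%$ of the pairwise choices then follow a single rule determined by the classes. The prior is invariant under transposition, but a typical draw treats rows and columns differently, and the difference shows in the row and column sums of the signal.

We know of no earlier result on the typical structure of $\mathcal K_{k,m,n}$. Two lines of work are closest. Acan and Kahn [AK17] bound the probability that independent random $k$-cliques are edge-disjoint; see also [GM24]. They take $k\ll\sqrt n$, where a given pair rarely conflicts, and do not describe the conditioned configuration. For consecutive blocks, Hadas and Peled [HP22] prove that random packings of $2\times2$ squares in $\mathbb Z^2$ have columnar order at high fugacity. That order also distinguishes rows from columns, but it occurs near full coverage and relies on the geometry of the lattice.

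Our proofs express the weight of a set of choices as a product of two chromatic polynomials. We expand it by the polymer method that Sokal [Sok01] used for chromatic roots; see [CF16] for general expansions of this kind in subgraph counts. The expansion yields a dense exponential random graph model, which we treat by large deviations as in [CV11, CD13]. The new ingredients are this reduction, the identification of the four-block term that causes the order, and the exact solution of the resulting variational problem.

**Notation.** Graphs on $[m]$ are identified with their edge sets, and $\bar G$ is the complement of $G$. For $A\in\mathbb R^{m\times m}$, let
$$\|A\|_\square\triangleq m^{-2}\max_{L,L'\subseteq[m]}\Big|\sum_{a\in L,\,b\in L'}A_{ab}\Big|.$$
Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless we say otherwise.

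## 2 Problem Formulation

**Blocks and placements.** Let $mk\le n$. Let $\mathsf K=(S_a\times T_a)_{a\in[m]}$ be uniform among all $m$-tuples of pairwise disjoint blocks, where $S_a,T_a\subseteq[n]$ have size $k$. This is a uniform member of $\mathcal K_{k,m,n}$ with a uniform labeling, as in [OJBH26]. Set
$$\alpha\triangleq\frac{mk}{n},\qquad\gamma\triangleq\frac{m^2k^4}{n^3}.$$
Thus $k^2/n=\gamma/\alpha^2$ and $k^3/n^2=\gamma/(m\alpha)$.

**Separation graphs.** Define
$$\mathsf G\triangleq\{ab:S_a\cap S_b=\emptyset\},\qquad\mathsf H\triangleq\{ab:T_a\cap T_b=\emptyset\},\qquad Y\triangleq|\mathsf G\cap\mathsf H|.$$
The blocks are disjoint exactly when $\mathsf G\cup\mathsf H$ is the complete graph. The *sign matrix* $U$ of a graph has entries $+1$ on edges, $-1$ on non-edges and $0$ on the diagonal. We write $\mathsf U$ for the sign matrix of $\mathsf G$.

**Two-class patterns.** For $\varepsilon\in\{\pm1\}$ and $f\in\{\pm1\}^m$, the *pattern* $(\varepsilon,f)$ is the graph with $U_{ab}=\varepsilon f_af_b$ for $a\ne b$. It is a disjoint union of two cliques or a complete bipartite graph. It is *balanced* if $|\sum_af_a|\le1$.

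A pair of blocks *conforms* to the pattern if it shares a column when $\varepsilon f_af_b=1$, and shares a row when $\varepsilon f_af_b=-1$. Let $\operatorname{def}(\mathsf K)$ be the smallest number of non-conforming pairs over all balanced patterns.

**Goal.** We want to describe $\mathsf G$ and $\mathsf H$ for a typical $\mathsf K$.

## 3 Main Results

### 3.1 The threshold

For $u\in[-1,1]$, let
$$I(u)\triangleq\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u),\qquad\gamma_c\triangleq128\min_{0<u\le1}\frac{I(u)}{u^4}\approx88.17 .$$
For $\gamma_0\in[0,\infty]\setminus\{\gamma_c\}$, define $u_\star=u_\star(\gamma_0)$ as follows. If $\gamma_0<\gamma_c$, then $u_\star=0$. If $\gamma_0=\infty$, then $u_\star=1$. Otherwise $u_\star$ is the largest solution of
$$u=\tanh(\gamma_0u^3/32).$$

**Theorem 1 (Sharp threshold).** *Suppose that $m\to\infty$, $mk=o(n)$, $k^2/n\to\infty$ and $\gamma\to\gamma_0\in[0,\infty]\setminus\{\gamma_c\}$. For every $\delta>0$ there is $c=c(\delta,\gamma_0)>0$ such that, for large $n$, with probability at least $1-e^{-c(1+\gamma)m^2}$ we have $Y\le\delta m^2$ and the following.*

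1. *If $\gamma_0<\gamma_c$, then $\|\mathsf U\|_\square\le\delta$.*
2. *If $\gamma_0>\gamma_c$, then $\|\mathsf U-\varepsilon u_\star ff^\top\|_\square\le\delta$ for some balanced pattern $(\varepsilon,f)$.*

*In the second case, for small $\delta$, each sign $\varepsilon$ occurs with probability $1/2+o(1)$.*

The threshold is at $mk^2=\sqrt{\gamma_c}\,n^{3/2}\approx9.39\,n^{3/2}$, where $u_\star$ jumps from $0$ to about $0.9906$. Above it, the fraction of non-conforming pairs tends to $(1-u_\star)/2$.

The broken symmetry can be seen from the union of the blocks alone.

**Corollary 2 (Rows versus columns).** *In the setting of Theorem 1, suppose that $\gamma_0>0$. Let $N_{\rm row}$ and $N_{\rm col}$ count the rows and the columns that meet exactly three blocks. Then*
$$\frac{48}{n\alpha^3}\,(N_{\rm row},N_{\rm col})\longrightarrow(1-\varepsilon u_\star^3,\ 1+\varepsilon u_\star^3)$$
*in distribution, where $\varepsilon$ is a uniform sign.*

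Below the threshold the two counts are asymptotically equal. Above it, one is more than $70$ times the other. For a constant mean shift $\lambda\neq0$, they count the rows and columns along which the signal sums to $3k\lambda$.

**Corollary 3 (Slow mixing).** *In the setting of Theorem 1, suppose that $\gamma_0>\gamma_c$. Consider any Markov chain that preserves the law of $\mathsf K$ and changes $o(m)$ blocks per step. Its total variation mixing time is at least $e^{c\gamma m^2}$ for large $n$, where $c=c(\gamma_0)>0$.*

### 3.2 The ordered regime

The next result requires no limit, and it remains informative when $mk$ is a small constant multiple of $n$.

**Theorem 4 (Number of exceptional pairs).**

1. *For all $m,k,n$ with $mk\le n$, and every $\delta\ge C(\alpha+1/m+1/\gamma)$,*
$$\mathbb P\big(\operatorname{def}(\mathsf K)\ge\delta m^2\big)\le e^{-c\delta\gamma m^2}.$$
2. *If $\alpha\to0$, $m\alpha\to\infty$ and $\gamma\alpha\to\infty$, then with probability $1-o(1)$,*
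$$c\,\alpha m^2\le\operatorname{def}(\mathsf K)\le C\alpha m^2 .$$

By the second item, a large $\gamma$ does not by itself remove all exceptions. They do disappear when $m$ is even and $m\alpha$ is small.

**Theorem 5 (Exact structure).** *Let $m\ge4$ be even, $m^2k\le cn$ and $\gamma\ge C\log m$. Then $\operatorname{def}(\mathsf K)=0$ with probability at least $1-e^{-c\gamma}$.*

Theorem 5 includes every fixed even $m\ge4$ with $n^{3/4}\ll k\ll n$.

**Remark 1.** Parity matters. For fixed $m\ge4$ and $n^{2/3}\ll k\ll n$, Lemmas 1 and 2 below show that $\mathsf G$ minimizes $\sum_a(2\deg(a)-m+1)^2$ with probability $1-o(1)$. For $m=5$ this forces $\mathsf G$ to be a $5$-cycle, which is not a pattern.

The mechanism behind these results is as follows. Prescribe the graph $G$ of pairs that avoid common rows, and count the compatible placements. The two-block contribution does not depend on $G$, because both ways of separating a pair cost the same. The three-block contribution penalizes triangles in $G$ and in $\bar G$. It forces the degrees to be near $m/2$, but is indifferent among graphs with the same degrees.

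The four-block contribution breaks the tie. It favors a balanced pattern over a quasirandom graph by a factor of about $e^{\gamma m^2/256}$, against an entropy factor of about $2^{m^2/2}$. These balance at $\gamma=128\log2\approx88.7$. Allowing a few exceptional pairs lowers this value to $\gamma_c$.

## 4 Proofs

Throughout, $m\ge4$ and $\alpha\le\alpha_0$, where $\alpha_0\le1/12$ is a small absolute constant. Outside this range Theorem 4(1) is trivial for large $C$, since then $\delta>1$.

### 4.1 Preliminary lemmas

**Reduction to a weight on graphs.** For a graph $G$ on $[m]$, let $p(G)$ be the probability that independent uniform $k$-subsets $S_1,\dots,S_m$ of $[n]$ satisfy $S_a\cap S_b=\emptyset$ for all $ab\in G$. Define
$$w(G)\triangleq p(G)\,p(\bar G),$$
and let $Z$ be the probability that $m$ independent uniform blocks are disjoint.

Form $\Gamma_G$ by replacing each vertex of $G$ with a $k$-clique and each edge with a complete bipartite graph. It has $N\triangleq mk$ vertices. Listing the elements of each $S_a$ in random order gives
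$$p(G)=\frac{P_{\Gamma_G}(n)}{\big(n(n-1)\cdots(n-k+1)\big)^m},\tag{1}$$
where $P_\Gamma$ is the chromatic polynomial. We will use the following observation twice.

$(\ast)$ In a graph on $N$ vertices, fix a proper $n$-coloring outside a set $L$. The number of proper extensions lies between $(n-N)^{|L|}$ and $n^{|L|}$. If $L$ is independent, the number of extensions that are constant on $L$ lies between $n-N$ and $n$.

**Lemma 1.** *Let $\eta\triangleq e^{-k^2/(2n)}$, so that $\eta\le e^{-\gamma}$.*

1. *For every $G$, we have $w(G)\le Z$ and $(1-m^2\eta)\,w(G)/Z\le\mathbb P(\mathsf G=G)\le w(G)/Z$.*
2. *For every integer $j\ge1$, we have $\mathbb P(Y\ge j)\le\binom{\binom m2}{j}\eta^j$.*
3. *If $m\to\infty$ and $k^2/n\to\infty$, then $Z\ge e^{-o(m^2)}\sum_Gw(G)$.*

*Proof.* By $(\ast)$, two non-adjacent vertices have the same color in a uniform proper coloring with probability at least $1/(2n)$. Adding $k^2$ edges one at a time in (1) therefore gives
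$$p(G+ab)\le\eta\,p(G)\qquad(ab\notin G).\tag{2}$$

For independent blocks, let $\mathcal E_G$ be the event that $G\subseteq\mathsf G$ and $\bar G\subseteq\mathsf H$. It has probability $w(G)$, it implies disjointness, and it holds whenever the blocks are disjoint and $\mathsf G=G$. By (2), $\mathbb E[\,|\mathsf G\setminus G|\mid\mathcal E_G]\le\eta m^2/2$. This proves item 1.

By Markov's inequality, the event $\mathcal E_G\cap\{|\mathsf G\setminus G|\le\eta m^2\}$ has probability at least $w(G)/2$. When $\eta\to0$, each outcome lies in at most $e^{o(m^2)}$ of these events. This proves item 3.

Finally, given the column sets of $\mathsf K$, its row sets are uniform subject to being disjoint along $\bar{\mathsf H}$. By (2), any $j$ prescribed pairs of $\mathsf H$ lie in $\mathsf G$ with conditional probability at most $\eta^j$. A union bound gives item 2. ∎

**Expansion of the weight.** Write $\operatorname{tri}$, $\operatorname{cyc}$ and $\operatorname{clq}$ for the numbers of triangles, induced $4$-cycles and $4$-cliques. For $G$ with sign matrix $U$, define
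$$\sigma_a\triangleq\sum_bU_{ab},\qquad V\triangleq\sum_a\sigma_a^2,$$
$$Q\triangleq\operatorname{cyc}(G)+\operatorname{cyc}(\bar G)-2\operatorname{clq}(G)-2\operatorname{clq}(\bar G).$$

**Lemma 2.** *With $A\triangleq\frac{\gamma}{8m\alpha}\big(1+\frac{3k-1}n\big)$,*
$$\log w(G)=-AV(G)+\frac{\gamma}{m^2}Q(G)+R(G),$$
*where $|R(G)-R(G')|\le C\gamma\alpha\,|G\triangle G'|$ for all $G,G'$.*

*Proof.* For a graph $\Gamma$ with $|\Gamma|\le N$ vertices, put $F_\Gamma(z)=z^{|\Gamma|}P_\Gamma(1/z)$. In the inclusion–exclusion expansion of $P_\Gamma$ over edge subsets, group the terms by the component $L$ that contains a given vertex $v$. This gives
$$F_\Gamma=\sum_{L\ni v}c_L\,z^{|L|-1}F_{\Gamma-L},$$
where $c_L$ is the linear coefficient of $P_{\Gamma[L]}$. Chromatic coefficients alternate in sign, so deletion–contraction shows that adding edges cannot decrease $|c_L|$. Hence $|c_L|\le(|L|-1)!$.

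We claim that for complex $|z|\le1/(6N)$,
$$F_\Gamma\ne0\qquad\text{and}\qquad|F_\Gamma/F_{\Gamma-v}-1|\le\tfrac12.\tag{3}$$
Use induction on $|\Gamma|$. The hypothesis gives $|F_{\Gamma-L}/F_{\Gamma-v}|\le2^{|L|-1}$, so
$$|F_\Gamma/F_{\Gamma-v}-1|\le\sum_{j\ge1}\binom{N-1}{j}j!\,(2|z|)^j\le\sum_{j\ge1}3^{-j}=\tfrac12 .$$

For a non-edge $vv'$ we have $F_{\Gamma+vv'}=F_\Gamma-zF_{\Gamma/vv'}$. Comparing both $F_\Gamma$ and $F_{\Gamma/vv'}$ with $F_{\Gamma-v-v'}$ through (3) gives $|F_{\Gamma+vv'}/F_\Gamma-1|\le6|z|\le1/N$. Thus $\log F_{\Gamma+vv'}-\log F_\Gamma$ is analytic and bounded by $2/N$ on the disc. By Cauchy's estimates, its Taylor terms of degree at least four contribute at most
$$\frac2N\sum_{j\ge4}(6\alpha)^j\le\frac{C\alpha^3}n$$
in absolute value at $z=1/n$.

Changing one pair of $G$ changes $k^2$ edges in each of $\Gamma_G$ and $\Gamma_{\bar G}$. So the total contribution of the terms of degree at least four to $\log w$ changes by at most $Ck^2\alpha^3/n=C\gamma\alpha$.

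It remains to compute the first three terms. For a graph with $e$ edges, the classical formulas for the leading chromatic coefficients [Far80] state that
$$F_\Gamma=1-ez+\Big[\tbinom e2-\operatorname{tri}\Big]z^2+\Big[-\tbinom e3+(e-2)\operatorname{tri}+\operatorname{cyc}-2\operatorname{clq}\Big]z^3+O(z^4).$$
Equivalently,
$$\log F_\Gamma=e\log(1-z)-\operatorname{tri}\cdot z^2+(\operatorname{cyc}-2\operatorname{clq}-2\operatorname{tri})z^3+O(z^4).$$
The edge count of $\Gamma_G$ is an affine function of $|G|$. Up to such affine functions,
$$\operatorname{tri}(\Gamma_G)=k^3\operatorname{tri}(G),\qquad\operatorname{cyc}(\Gamma_G)=k^4\operatorname{cyc}(G),$$
$$\operatorname{clq}(\Gamma_G)=k^4\operatorname{clq}(G)+3k^2\tbinom k2\operatorname{tri}(G).$$
The affine terms for $G$ and $\bar G$ sum to a constant. Goodman's identity [Goo59] gives
$$\operatorname{tri}(G)+\operatorname{tri}(\bar G)=\tbinom m3-\tfrac12\sum_a\deg(a)\big(m-1-\deg(a)\big)=\text{const}+V/8 .$$
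Set $z=1/n$ and absorb the constants into $R$. ∎

**The four-block term.** For a $4$-set $L=\{1,2,3,4\}$, consider the products along its three perfect matchings,
$$\xi_1=U_{12}U_{34},\qquad\xi_2=U_{13}U_{24},\qquad\xi_3=U_{14}U_{23}.$$
Call $L$ *mixed* if these are not all equal. Let $d(L)$ be the number of positive $\xi_i$ if $L$ is mixed, and $0$ otherwise. Checking the four cases gives
$$\prod_{i=1}^3(1+\xi_i)=4+\frac43\sum_{i=1}^3\xi_i-\frac83\,d(L).\tag{4}$$
Define
$$D\triangleq\sum_Ld(L),\qquad\tau_a\triangleq\sum_{b<b'}U_{ab}U_{bb'}U_{b'a},\qquad J\triangleq\frac1{192}\Big(\sum_a\sigma_a\Big)^2-\frac3{32}\sum_a\sigma_a\tau_a .$$
Every pattern has $D=0$. Since $|\tau_a|\le\binom{m-1}2$, we also have
$$|J|\le m^2\sum_a|\sigma_a|\le m^2\sqrt{mV}.\tag{5}$$
Let $V_{\min}$ be the minimum of $V$ over graphs on $[m]$, and put $X\triangleq V-V_{\min}$. Balanced patterns have $|\sigma_a|\le2$, so $V_{\min}\le4m$.

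**Lemma 3.** *There are $\kappa$ and $A'\ge\gamma/(16m\alpha)$, not depending on $G$, such that*
$$\log w(G)=\kappa-A'X+\frac\gamma{m^2}\Big(J-\frac D{12}\Big)+R(G).\tag{6}$$

*Proof.* Fix a $4$-set, and write $U_E=\prod_{ab\in E}U_{ab}$ for a set $E$ of its pairs. The indicator that the induced graph equals a given $G_0$ or its complement is
$$\frac1{32}\sum_{|E|\text{ even}}(-1)^{|E\cap G_0|}U_E .$$
So in the contribution of the $4$-set to $32Q$, the coefficient of an even $E$ is $\sum_M(-1)^{|E\cap M|}-2$, where $M$ ranges over the three perfect matchings. This equals $1$ if $E$ is a union of perfect matchings, and $-3$ otherwise. The latter sets are the two-edge paths and the paws, a paw being a triangle with a pendant edge.

Let $\Sigma_{\rm path}$, $\Sigma_{\rm paw}$ and $\Sigma_{\rm mat}$ be the sums of $U_E$ over all two-edge paths, paws and two-edge matchings in the complete graph on $[m]$. By (4),
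$$32Q=4\tbinom m4+\tfrac43\Sigma_{\rm mat}-\tfrac83D-3(m-3)\Sigma_{\rm path}-3\Sigma_{\rm paw}.$$
Expanding the products in $V$, $(\sum_a\sigma_a)^2$ and $\sum_a\sigma_a\tau_a$ gives
$$\Sigma_{\rm path}=\tfrac12V-\tbinom m2,\qquad\Sigma_{\rm mat}=\tfrac18\Big(\sum_a\sigma_a\Big)^2-\tfrac12\tbinom m2-\Sigma_{\rm path},$$
$$\Sigma_{\rm paw}=\sum_a\sigma_a\tau_a-2\Sigma_{\rm path}.$$
Therefore
$$Q=\text{const}+J-\frac D{12}-\frac{9m-41}{192}V .$$
Substituting in Lemma 2 proves (6) with $A'=\frac\gamma{8m\alpha}(1+O(\alpha))$. ∎

**Two stability estimates.** Let $\Delta(G)$ be the least number of pairs that must be changed to turn $G$ into a balanced pattern. Then
$$\Delta(\mathsf G)\le\operatorname{def}(\mathsf K)\le\Delta(\mathsf G)+Y.\tag{7}$$

**Lemma 4.** *We have $\Delta\le C\big(D/m^2+\sum_a|\sigma_a|\big)$. If $m$ is even, then $V_{\min}=m$ and $\Delta\le C(D/m^2+X)$.*

*Proof.* We use the switching description of patterns from the theory of two-graphs [Sei76]. Give each triple the sign equal to the product of its three entries of $U$. Within a $4$-set, the product of the signs of two distinct triples is a product of two of the $\xi_i$. So the four triples of an unmixed $4$-set have equal signs.

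Let $\varepsilon$ be the majority sign, and let $q\le1/2$ be the fraction of triples with the other sign. Take two independent uniform triples and join them by a uniformly chosen shortest sequence of single-element replacements. There are at most three steps. By symmetry, each step spans a uniform $4$-set. Hence
$$q\le2q(1-q)\le3D\big/\tbinom m4 .$$

Choose a vertex $v$ lying in at most $q\binom{m-1}2$ minority triples. Put $f_v=1$ and $f_a=\varepsilon U_{va}$ for $a\neq v$. A pair $ab$ disagrees with the pattern $(\varepsilon,f)$ exactly when $vab$ is a minority triple. So the number $h$ of disagreements is at most $144D/m^2$.

Let $s=\sum_af_a$. For the pattern itself, $\varepsilon\sum_af_a\sigma_a=(m-1)s$. Changing one pair moves this sum by at most $4$, so
$$(m-1)|s|\le\sum_a|\sigma_a|+4h.\tag{8}$$
Balancing $f$ changes at most $m|s|/2$ pairs. Thus $\Delta\le h+m|s|/2$, which proves the first claim.

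If $m$ is even, every $\sigma_a$ is odd, and balanced patterns have $|\sigma_a|=1$. Hence $V_{\min}=m$ and $\sum_a|\sigma_a|\le m+X$. Also $s$ is even. If $s\ne0$, then $(m-1)|s|-m\ge m|s|/4$, and (8) gives $m|s|\le4(X+4h)$. ∎

**Lemma 5.** *Every graph can be turned into one with $X=0$ by changing at most $C(\sum_a|\sigma_a|+m)$ pairs.*

*Proof.* Fix a minimizer $G^*$ of $V$. Since $V_{\min}\le4m$, its average degree $\bar d$ is within $1$ of $(m-1)/2$. First add or delete edges of $G$ until it has $|G^*|$ edges. This takes $O(\sum_a|\sigma_a|+m)$ changes. Afterwards the potential
$$\sum_a\operatorname{dist}\big(\deg(a),\{\lfloor\bar d\rfloor,\lceil\bar d\rceil\}\big)$$
obeys a bound of the same order.

Let $a$ and $b$ have maximum and minimum degree. If these degrees differ by at least two, some $v\ne b$ is adjacent to $a$ but not to $b$. Replacing $av$ by $bv$ lowers the potential by at least one. When no such step remains, the degrees differ by at most one. The resulting graph minimizes $V$ among graphs with $|G^*|$ edges, so it has $X=0$. ∎

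### 4.2 Proof of Theorem 1

The bound on $Y$ follows from Lemma 1(2), since $k^2/n\gg1+\gamma$. Transposition preserves the law of $\mathsf K$ and negates $\mathsf U$ outside the $Y$ pairs in $\mathsf G\cap\mathsf H$. So the statement about $\varepsilon$ follows from item 2. The case $\gamma_0=\infty$ follows from Theorem 4(1), which is proved independently in Section 4.4. Assume from now on that $\gamma_0<\infty$.

**The variational problem.** A *kernel* is a symmetric measurable function $W:[0,1]^2\to[-1,1]$. Define $\xi_1,\xi_2,\xi_3$ as before, with $U_{ij}$ replaced by $W(y_i,y_j)$ for independent uniform $y_1,\dots,y_4$. Put
$$\Phi(W)\triangleq\mathbb E[\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1+\xi_1\xi_2\xi_3],\qquad\Psi(W)\triangleq\frac{\gamma_0}{384}\Phi(W)-\int I(W).$$
Thus $\Phi$ is three times the $4$-cycle density of $W$ plus its $4$-clique density.

**Lemma 6.** *If $\int W=0$, then $\Phi(W)\le3\int W^4$. Equality holds exactly when $W(y,y')=\pm u\,g(y)g(y')$ almost everywhere, where $u\in[0,1]$, $g$ takes values $\pm1$, and $\int g=0$.*

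*Proof.* Let $\mu_j=\int W^j$, so that $\mathbb E\xi_i^j=\mu_j^2$. Let $B=\sum_{i<j}(\xi_i-\xi_j)^2$. The identities
$$\sum_{i<j}\xi_i\xi_j=\sum_i\xi_i^2-\frac B2,\qquad\xi_1\xi_2\xi_3=\frac13\sum_i\xi_i^3-\frac B6\sum_i\xi_i$$
give
$$\Phi(W)=3\mu_2^2+\mu_3^2-\tfrac16\,\mathbb E\big[(3+\xi_1+\xi_2+\xi_3)B\big].$$
Since $\mu_1=0$, we have $\mu_3=\int W(W^2-\mu_2)$. Cauchy–Schwarz and $\mu_2\le1$ then give $\mu_3^2\le\mu_4-\mu_2^2$. Hence
$$\Phi(W)\le3\mu_4-2(\mu_4-\mu_2^2)-\tfrac16\,\mathbb E\big[(3+\xi_1+\xi_2+\xi_3)B\big]\le3\mu_4 .$$

Equality forces $|W|$ to equal a constant $u$, and $\xi_1=\xi_2=\xi_3$ almost surely. Suppose that $u>0$. Fixing a typical $(y_3,y_4)$ in the relation $\xi_1=\xi_2$ shows that $W$ has rank one. Symmetry and $\int W=0$ then give the stated form. Conversely, that form has $\Phi=3u^4$. ∎

Let $\phi(u)=\gamma_0u^4/128-I(u)$ and $\phi_\star=\max_{[0,1]}\phi$. This is the variational problem of the four-spin Curie–Weiss model. We have
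$$\phi'(u)=u^3\Big(\frac{\gamma_0}{32}-\frac{\operatorname{artanh}u}{u^3}\Big).$$
The function $u^{-3}\operatorname{artanh}u=u^{-2}+\frac13+\frac{u^2}5+\cdots$ is strictly convex on $(0,1)$ and diverges at both ends. So the only possible positive local maximizer of $\phi$ is the larger zero of the bracket. By the definition of $\gamma_c$, the unique global maximizer on $[0,1]$ is $u_\star$.

For $\int W=0$, Lemma 6 now gives
$$\Psi(W)\le\int\phi(|W|)\le\phi_\star,\tag{9}$$
and $\Psi(W)=\phi_\star$ only for $W=\pm u_\star g\otimes g$ with $g$ as in that lemma. If $\gamma_0=0$, this conclusion holds without the constraint $\int W=0$.

**The weight in terms of $\Phi$.** Let $W_G$ be the step kernel of the sign matrix of $G$, and put $\nu=V/m^3\le1$. Then $|\int W_G|\le\sqrt\nu$. Summing (4) over $4$-sets gives
$$\frac D{12}=\frac{m^4}{768}\Big(3+\big(\textstyle\int W_G\big)^2-\Phi(W_G)\Big)+O(m^3).$$
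The function $R$ varies by $O(\gamma\alpha m^2)=o(m^2)$ over all graphs. So by (5) and (6), for some $\kappa'$ and uniformly in $G$,
$$\log w(G)=\kappa'-A'X+\frac{\gamma_0m^2}{768}\Phi(W_G)+O(\gamma_0m^2\sqrt\nu)+o(m^2).\tag{10}$$

**Lower bound on $Z$.** Fix a balanced $f$, and draw independent signs $U_{ab}$, $a<b$, with means $u_\star f_af_b$. With probability $1-o(1)$, the outcome has $\nu=o(1)$, has $\Phi=3u_\star^4+o(1)$, and has probability $2^{-\binom m2}e^{m^2I(u_\star)/2+o(m^2)}$. There are therefore at least $2^{\binom m2}e^{-m^2I(u_\star)/2-o(m^2)}$ graphs with the first two properties.

By Lemma 5, each of them can be changed in $o(m^2)$ pairs to reach $X=0$. This map is at most $e^{o(m^2)}$-to-one, and it changes $\Phi$ by $o(1)$. Lemma 1(3) and (10) yield
$$Z\ge2^{\binom m2}\exp\big(\kappa'+m^2\phi_\star/2-o(m^2)\big).\tag{11}$$

**Upper bound for atypical graphs.** We use the following published facts. The cut distance $\delta_\square$ between two kernels is the infimum, over measure-preserving rearrangements, of the cut norm of their difference.

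- Kernels modulo $\delta_\square=0$ form a compact space [LS07], and subgraph densities are continuous on it [BCLSV08].
- The map $W\mapsto\int I(W)$ is lower semicontinuous on this space. For a uniformly random graph $G$ on $[m]$, the kernel $W_G$ satisfies a large deviation principle with speed $m^2$ and rate $\frac12\int I(W)$ [CV11].
- For symmetric $m\times m$ matrices with entries in $[-1,1]$, the cut-norm distance minimized over vertex permutations tends to zero with $\delta_\square$, uniformly in $m$ [BCLSV08].

By the first two facts and Varadhan's lemma, every closed set $\mathcal F$ satisfies
$$2^{-\binom m2}\sum_{G:\,W_G\in\mathcal F}e^{\gamma_0m^2\Phi(W_G)/768}\le\exp\Big(\frac{m^2}2\sup_{\mathcal F}\Psi+o(m^2)\Big).\tag{12}$$

Fix $\delta'>0$, and let $\mathcal F_0$ be the set of kernels at cut distance at least $\delta'$ from both $\pm u_\star g\otimes g$.

Suppose first that $\gamma_0>0$. By (9), compactness and upper semicontinuity of $\Psi$, there is $\zeta>0$ such that
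$$\mathcal F=\mathcal F_0\cap\{|\textstyle\int W|\le\zeta\}$$
satisfies $\sup_{\mathcal F}\Psi<\phi_\star$. Graphs with $\nu>\sqrt\alpha+4/m^2$ have $A'X\ge\gamma m^2/(16\sqrt\alpha)$. By Lemma 1(1), (10) and (11), their total probability is $e^{-\omega(m^2)}$. All other graphs have $\nu=o(1)$, and hence $|\int W_G|\le\zeta$ for large $n$. Applying (10)–(12) to them gives
$$\mathbb P(W_{\mathsf G}\in\mathcal F_0)\le e^{-cm^2},\qquad c=c(\delta',\gamma_0)>0 .$$

If $\gamma_0=0$, the same bound follows from (10)–(12) with $\mathcal F=\mathcal F_0$. For sufficiently small $\delta'$, the third fact converts this bound into the two items of the theorem. ∎

### 4.3 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Condition on the column sets. After random ordering, the row sets form a uniform proper $n$-coloring of $\Gamma_{\bar{\mathsf H}}$. Let $M$ count its monochromatic triples.

The graph has $k^3\operatorname{tri}(\mathsf H)$ independent triples. By $(\ast)$, each is monochromatic with probability $(1+O(\alpha))n^{-2}$, and two disjoint ones are both monochromatic with probability at most $(1+O(\alpha))n^{-4}$. Any set of $j\le5$ vertices is monochromatic with probability $O(n^{1-j})$. Hence, conditionally,
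$$\mathbb EM=(1+O(\alpha))\frac{k^3\operatorname{tri}(\mathsf H)}{n^2},\qquad\operatorname{Var}M=O\big(\alpha(n\alpha^3)^2+n\alpha^3\big).$$
The difference $M-N_{\rm row}\ge0$ is at most four times the number of monochromatic $4$-sets, whose mean is $O(n\alpha^4)$. Since $n\alpha^3=\gamma m^2/\alpha\to\infty$,
$$\frac{N_{\rm row}}{n\alpha^3}-\frac{\operatorname{tri}(\mathsf H)}{m^3}\to0\quad\text{in probability.}$$
The same holds for $N_{\rm col}$ and $\mathsf G$. By Theorem 1 and continuity of triangle densities, $m^{-3}(\operatorname{tri}(\mathsf H),\operatorname{tri}(\mathsf G))$ converges in distribution to $\frac1{48}(1-\varepsilon u_\star^3,1+\varepsilon u_\star^3)$. ∎

*Proof of Corollary 3.* The statistic $\theta=m^{-3}\operatorname{tr}\mathsf U^3$ changes by $o(1)$ in each step. By Theorem 1, the set $\mathcal B=\{|\theta|\le u_\star^3/2\}$ has stationary mass at most $e^{-c\gamma m^2}$, and each side of it has mass $1/2+o(1)$.

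Start from the stationary law conditioned on $\theta>u_\star^3/2$. At every time, the density with respect to the stationary law is at most $3$. So the chain visits $\mathcal B$ within $t$ steps with probability at most $3te^{-c\gamma m^2}$. It cannot reach the negative side without such a visit. Its distance from stationarity at time $t$ is therefore at least $1/2-o(1)-3te^{-c\gamma m^2}$. ∎

### 4.4 Proof of Theorem 4

**Item 1.** Apply Lemma 5 to a balanced pattern. After $O(m)$ changes we obtain a graph $G_1$ with $X=0$. Each change affects $D$ by at most $m^2$, so $D(G_1)=O(m^3)$. By (5), $|J(G_1)|=O(m^3)$.

Every graph $G$ satisfies $\sum_a|\sigma_a|\le\sqrt{mX}+2m$. Combining (5), (6) and Lemma 4 gives
$$\log\frac{w(G)}{w(G_1)}\le-\frac{\gamma X}{16m\alpha}+C\gamma\sqrt{mX}-c\gamma\Delta(G)+C\gamma(m+\alpha m^2).$$
The sum of the first two terms is at most $C\gamma\alpha m^2$, by maximizing over $X$. There are fewer than $e^{m^2}$ graphs, so Lemma 1(1) gives
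$$\mathbb P\big(\Delta(\mathsf G)\ge\delta m^2/2\big)\le\exp\Big(m^2+C\gamma m^2(\alpha+1/m)-c\delta\gamma m^2\Big).$$
By Lemma 1(2), $\mathbb P(Y\ge\delta m^2/2)\le\exp(m^2-\delta\gamma m^2/2)$. The claim follows from (7) and the assumption on $\delta$.

**Item 2.** The upper bound follows from item 1. For the lower bound, note that all balanced patterns have the same weight $w_0$. We construct a graph of much larger weight.

Take the balanced pattern made of two cliques. Delete an $r$-regular circulant graph from each clique, where $r=2\lfloor m\alpha/32\rfloor\sim m\alpha/16$, and call the result $G_2$. Then $V(G_2)\sim4r^2m$.

Deleting a single edge from the pattern destroys $(1+o(1))m^2/8$ four-cliques of the graph and $(1+o(1))m^2/8$ induced $4$-cycles of its complement. It affects $Q$ in no other way, so it raises $Q$ by $(1+o(1))m^2/8$. We delete $mr/2$ edges, and only $O(m^2r^2)=o(m^3r)$ of the $4$-sets contain more than one of them. Hence $Q$ rises by $(1+o(1))m^3r/16$. Lemma 2 gives
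$$\log\frac{w(G_2)}{w_0}=-\frac{\gamma r^2}{2\alpha}+\frac{\gamma mr}{16}+o(\gamma\alpha m^2)=\Big(\frac1{512}+o(1)\Big)\gamma\alpha m^2 .$$

On the other hand, changing one pair moves $Q$ by $O(m^2)$. Comparing any $G$ with its nearest balanced pattern in Lemma 2 gives
$$\log\frac{w(G)}{w_0}\le4mA+C\gamma\Delta(G).$$
Here $4mA=O(\gamma/\alpha)=o(\gamma\alpha m^2)$, because $m\alpha\to\infty$. So for small $c$ and large $n$, every graph with $\Delta(G)\le c\alpha m^2$ has $w(G)\le w(G_2)e^{-\gamma\alpha m^2/1000}$. By Lemma 1(1), these graphs have total probability at most $\exp(m^2-\gamma\alpha m^2/1000)=o(1)$. Now apply (7). ∎

### 4.5 Proof of Theorem 5

Let $G$ be any graph, and let $G_0$ be a nearest balanced pattern, with sign $\varepsilon$. For $G_0$ we have
$$X=D=0,\qquad\sigma_a=-\varepsilon,\qquad\tau_a=\varepsilon\tbinom{m-1}2 .$$
For $G$ we have
$$\Big(\sum_a\sigma_a\Big)^2\le m(m+X),\qquad-\sum_a\sigma_a\tau_a\le\tbinom{m-1}2(m+X).$$
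Both inequalities are equalities for $G_0$. Hence $J(G)\le J(G_0)+m^2X$.

Since $m\alpha=m^2k/n$ is small, $A'\ge2\gamma$. By (6) and the second part of Lemma 4,
$$\log\frac{w(G)}{w(G_0)}\le-\gamma X-\frac{\gamma D}{12m^2}+C\gamma\alpha\,\Delta(G)\le-c\gamma\,\Delta(G).$$

By Lemma 1(1), the sum of $w(G_0)/Z$ over all graphs $G_0$ that are balanced patterns is at most $(1-m^2\eta)^{-1}\le2$. At most $m^{2j}$ graphs differ from a given pattern in exactly $j$ pairs. Together with (7) and Lemma 1(2), this gives
$$\mathbb P\big(\operatorname{def}(\mathsf K)>0\big)\le2\sum_{j\ge1}\big(m^2e^{-c\gamma}\big)^j+m^2e^{-\gamma}.$$
For $\gamma\ge C\log m$, the right-hand side is at most $e^{-c\gamma}$ with a smaller $c$. ∎

## 5 Conclusion and Future Directions

For growing $m$, $k\gg\sqrt n$ and $mk=o(n)$, we determined the limiting structure of the uniform prior on disjoint blocks away from the critical value $\gamma_c$. Above that value, the prior is a mixture of two phases that are transposes of each other. In each phase the blocks form two classes, although nothing in the definition of the model refers to classes.

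Several questions remain open. We have not determined the structure when $mk/n$ is a constant that is not small. A numerical comparison of exponential rates, which we do not offer as a proof, suggests that three equal classes outweigh two at $mk=n$. Further transitions would then occur within the range $mk\le n$. We have also not treated the critical window, or the arrangement of the exceptional pairs in Theorem 4(2).

Finally, our theorems concern the prior and make no claim about the detection thresholds of [OJBH26]. It is natural to ask how much signal energy is needed to identify the phase $\varepsilon$, or the two classes, from the noisy matrix.
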